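# A SHORT CONVERGENCE PROOF FOR KASHYAP'S ALGORITHM FOR CLASSIFICATION USING MISCLASSIFIED SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Kashyap's recursion for learning a decision function $\alpha^T\varphi(x)$ from independent, identically distributed samples whose labels are reversed at a known rate other than $1/2$. Suppose that $\varphi(x)$ has a finite second moment, that it gives no mass to any hyperplane through the origin, and that Kashyap's optimality equation has a nonzero solution. For all positive gains that are square summable but not summable, we give a short proof that the weights converge almost surely to a nonzero vector which classifies almost every pattern correctly. His mean square convergence proposition follows. The hyperplane condition is weaker than his. The second moment is used in his proof, although only a first moment appears in his statement, and an example shows that a first moment is not enough.

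## I. Introduction

Let each pattern $x$ belong to one of two non-overlapping classes, and let $y=\operatorname{sgn}f(x)=\pm1$ indicate its class. The separating function $f$ is unknown, and a decision rule is to be computed recursively from training samples.

For correctly labeled, bounded samples that are linearly separable with a margin, Novikoff [2] proved the convergence of the perceptron. He followed two quantities: the length of the weight vector and its scalar product with a separating vector. Kashyap [1] modified the perceptron to allow for random errors in the labels, and asserted that the resulting decision rule converges in mean square. Later work on such errors, like that of Bylander [3] and of Diakonikolas et al. [4], gives finite sample bounds under a margin condition. The algorithm of [4] uses the same correction term as Kashyap's, but its guarantee concerns the best of the iterates and not their limit.

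We show that Novikoff's two quantities also suffice for Kashyap's recursion, under assumptions (A1)–(A3) below. Both quantities converge, which forces the weights to converge. The scalar product then shows that the limit is not zero.

## II. Statement of the Problem

We observe pairs $\{x(i),z(i)\}$, $i=1,2,\dots$, with

$$z(i)=y(i)\,\eta(i),\qquad y(i)=\operatorname{sgn}f(x(i)),\qquad \eta(i)=\pm1. \tag{2.1}$$

A known vector of features $\varphi(x)\in\mathbb R^n$ is given, and a weight vector $\alpha$ assigns to $x$ the class $\operatorname{sgn}(\alpha^T\varphi(x))$. We put $\operatorname{sgn}0=0$. Following [1], the target $\alpha^*$ is a solution of

$$E\big[\{y-\operatorname{sgn}(\alpha^{*T}\varphi(x))\}\,\varphi(x)\big]=0. \tag{2.2}$$

As in [1], a solution is supposed to exist. It is understood to be nonzero, since the zero vector assigns no pattern to either class. The problem is to show that the recursion below recovers the decision rule of $\alpha^*$.

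## III. Algorithm

Starting from any fixed $\alpha(1)$, and with $\hat\eta=E(\eta)$, Kashyap's algorithm is

$$\alpha(i+1)=\alpha(i)+\rho(i)\Big[\frac{z(i)}{\hat\eta}-\operatorname{sgn}\big(\alpha^T(i)\varphi(x(i))\big)\Big]\varphi(x(i)), \tag{3.1}$$

where the gains are numbers satisfying

$$\rho(i)>0,\qquad \sum_i\rho(i)=\infty,\qquad \sum_i\rho^2(i)<\infty. \tag{3.2}$$

We make three assumptions.

**(A1)** The $x(i)$ are copies of $x$, the $\eta(i)$ are copies of $\eta$, and all are independent.

**(A2)** $\hat\eta\ne0$.

**(A3)** $P(v^T\varphi(x)=0)=0$ for every $v\neq0$, and $E\|\varphi(x)\|^2<\infty$.

The first two are those of [1]. In place of the first half of (A3), Kashyap requires

$$\inf_x\,|(\alpha^*-\alpha)^T\varphi(x)|>0\qquad\text{for all }\alpha\ne\alpha^*. \tag{3.3}$$

This implies our condition, on taking $\alpha=\alpha^*-v$. In fact (3.3) can hold only when $n=1$, because otherwise $\alpha^*-\alpha$ can be chosen orthogonal to a given $\varphi(x)$. Our condition holds in any dimension if, for instance, $\varphi(x)$ has a density.

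In place of the second half, [1] lists only first moments of $\varphi$ and $f$. Its estimate (3.9), however, uses the second moment of $\varphi$. Section V shows that the statement with first moments alone is false. We need no moment of $f$.

**Proposition.** *Assume (A1)–(A3) and (3.2), and let $\alpha^*\ne0$ solve (2.2). Then almost surely the sequence (3.1) converges to a nonzero vector that classifies almost every pattern correctly. For a new pattern $x$, independent of the samples,*

$$\lim_{i\to\infty}E\,\big|\operatorname{sgn}(\alpha^{*T}\varphi(x))-\operatorname{sgn}(\alpha^T(i)\varphi(x))\big|^2=0. \tag{3.4}$$

*In particular, if $f=\theta^T\varphi$, one may take $\alpha^*=\theta$, and every nonzero solution of (2.2) gives the same decision rule almost everywhere.*

The equality $\alpha^*=\theta$ in [1] has to be read in this sense, since positive multiples of a solution are solutions.

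## IV. Proof of the Proposition

We use two textbook facts [5]. A nonnegative supermartingale, or a martingale bounded in mean square, converges almost surely to a finite limit. Also, if $\mathcal F_k$ are increasing $\sigma$-fields and $A\in\sigma(\bigcup_k\mathcal F_k)$, then $P(A\mid\mathcal F_k)\to1_A$ almost surely (Lévy's zero-one law).

Write $\alpha_i,\rho_i$ for $\alpha(i),\rho(i)$, and let $\mathcal F_i$ be generated by $x(j),\eta(j)$, $j<i$. Let

$$u=y\varphi(x),\qquad u_i=y(i)\varphi(x(i)),\qquad \varepsilon_i=\eta(i)/\hat\eta-1,\qquad m_i=1-\operatorname{sgn}(\alpha_i^Tu_i).$$

The $\varepsilon_i$ are bounded, have mean zero, and are independent of the patterns. The algorithm reads

$$\alpha_{i+1}=\alpha_i+\rho_i(m_i+\varepsilon_i)u_i,\qquad 0\le m_i\le2,\qquad m_i\,\alpha_i^Tu_i\le0. \tag{4.1}$$

Let $K=\{w:\ w^Tu\ge0\text{ almost surely}\}$. By (A3), a nonzero $w\in K$ has $w^Tu>0$ almost surely, so it classifies almost every pattern correctly. The scalar product of (2.2) with $\alpha^*$ is $E[\alpha^{*T}u-|\alpha^{*T}u|]=0$, and hence $\alpha^*\in K$. This gives the last sentence of the proposition, since $\theta$ plainly solves (2.2).

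It remains to show that $\alpha_i$ converges almost surely to a nonzero element of $K$. For then $\alpha_i^Tu>0$ for all large $i$, almost surely, and (3.4) follows by bounded convergence.

**Step 1. The length and the scalar products converge.** On squaring (4.1), the cross term has nonpositive conditional mean. Thus, for a constant $C$,

$$E(\|\alpha_{i+1}\|^2\mid\mathcal F_i)\le\|\alpha_i\|^2+C\rho_i^2. \tag{4.2}$$

So $\|\alpha_i\|^2+C\sum_{j\ge i}\rho_j^2$ is a nonnegative supermartingale. Therefore $E\|\alpha_i\|^2$ is bounded, and $\|\alpha_i\|$ has a finite limit $r$ almost surely.

Summing (4.1) gives

$$w^T\alpha_i=w^T\alpha_k+\sum_{k\le j<i}\rho_jm_j\,w^Tu_j+w^T\sum_{k\le j<i}\rho_j\varepsilon_ju_j. \tag{4.3}$$

The last sum is a martingale bounded in mean square, so it converges. Almost surely every $u_j$ lies in the support of $u$, and then the first sum has nonnegative terms for all $w\in K$ at once. That sum is bounded, because the other terms of (4.3) are. Hence, almost surely, $w^T\alpha_i$ converges for every $w\in K$.

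**Step 2. The weights converge to a point of $K$.** Put

$$D(a)=E\big[\{1-\operatorname{sgn}(a^Tu)\}\,\alpha^{*T}u\big]\ge0.$$

Taking expectations in (4.3) with $w=\alpha^*$ and $k=1$ shows that $\sum_j\rho_jE\,D(\alpha_j)<\infty$. Since $\sum_j\rho_j=\infty$, we have $\liminf D(\alpha_i)=0$ almost surely.

Fix a sample path on which this and Step 1 hold. As $D(0)>0$, there is a subsequence along which $D(\alpha_i)\to0$, $\alpha_i\neq0$, and $\alpha_i/\|\alpha_i\|$ tends to a unit vector $w$. Fatou's lemma gives $E[\alpha^{*T}u\,1_{\{w^Tu<0\}}]=0$, the expectation being over $u$. Hence $w\in K$.

Along the subsequence, $w^T\alpha_i$ is eventually positive and tends to $r$. By Step 1 the whole sequence $w^T\alpha_i$ tends to $r$, and so

$$\|\alpha_i-rw\|^2=\|\alpha_i\|^2-2r\,w^T\alpha_i+r^2\to0.$$

Thus $\alpha_i\to\alpha_\infty=rw\in K$. We have also seen that $\alpha_i$ lies infinitely often in the open set

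$$G=\{a:\ v^Ta>0\text{ for some }v\in K\}.$$

**Step 3. The limit is not zero.** Condition on $\mathcal F_k$, suppose that $\alpha_k\in G$, and fix $v\in K$ with $v^T\alpha_k>0$. By (4.3),

$$v^T\alpha_\infty>S,\qquad\text{where } S=\sum_{j\ge k}b_j\varepsilon_j,\quad b_j=\rho_j\,v^Tu_j.$$

So $\alpha_\infty\ne0$ whenever $S\ge0$.

Condition on the patterns as well. The $b_j$ are then constants, with $\sum b_j^2<\infty$ almost surely, and $ES=0$. Let $s^2=ES^2$. If $s=0$, then $S=0$. Otherwise, expanding the partial sums and using Fatou's lemma,

$$ES^4\le3E\varepsilon_1^4\Big(\sum b_j^2\Big)^2=\kappa s^4,\qquad \kappa=3E\varepsilon_1^4/(E\varepsilon_1^2)^2.$$

Also $E|S|=2E[S\,1_{\{S>0\}}]\le2s\,P(S>0)^{1/2}$. By Hölder's inequality,

$$s^6\le(E|S|)^2\,ES^4\le4\kappa s^6\,P(S>0).$$

In either case $P(S\ge0)\ge c$, where $c=1/(4\kappa)$, or $c=1$ if $\varepsilon_1\equiv0$.

Consequently $P(\alpha_\infty\ne0\mid\mathcal F_k)\ge c$ whenever $\alpha_k\in G$, which almost surely happens infinitely often. By Lévy's law these probabilities tend to the indicator of $\{\alpha_\infty\neq0\}$. That indicator is therefore $1$ almost surely. ∎

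## V. Discussion

**Comparison with earlier arguments.** The proof in [1] expands $\|\alpha^*-\alpha_i\|^2$ and bounds its drift by the product of the infimum in (3.3) and an error probability. It then absorbs the term of order $\rho_i^2$ into this drift, although the drift may vanish (its equations (3.14)–(3.15)). It also infers a limit from a convergent weighted series, which gives only a lower limit (its (3.17)–(3.18)). The present proof dispenses with that product and with (3.3). A lower limit is all that Step 2 needs, because convergence has already been obtained in Step 1. We know of no earlier complete proof of (3.4).

The individual devices are familiar. The two quantities in Step 1 are Novikoff's [2], and the supermartingale is that of Gladyshev [6] and of Robbins and Siegmund [7]. Summing the weighted errors is already in [1], and the passage from one subsequence to the whole sequence is in the manner of Ermoliev [8]. Excluding a limit point by a uniform chance of escape is the method used by Pemantle [9]. The fourth moment estimate goes back to Littlewood and to Paley and Zygmund; see Berger [10].

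The usual general theorems do not settle the question. Algorithm (3.1) is a stochastic subgradient method for the convex function $E[\,|\alpha^Tu|-\alpha^Tu\,]$. The origin minimizes this function, so convergence to a minimizer says nothing about signs. The non-convergence theorem of Raimond and Tarrès [11, Theorem 2.2.1] requires the drift to have a nonnegative scalar product with the position, whereas (4.1) gives the opposite inequality.

**A first moment is not enough.** The following example is not needed for the proof. It satisfies the assumptions exactly as printed in [1], and (3.4) fails.

Take $n=1$, $\varphi(x)=f(x)=x$, $\alpha^*=1$, $\alpha_1=0$ and $P(\eta=-1)=1/4$. For integers $1=X_0<X_1<\cdots$, put $N_k=2^kX_k$. Let $x$ be symmetric, and let $u=|x|$ take the values $X_k$, with $P(u\ge X_k)=1/N_k$. Then (3.3) holds and $Eu\le2$. Set $\rho_1=1$ and

$$\rho_j=\frac{24X_{k-1}}{X_k}\Big(1+\frac{24}{X_k}\Big)^{N_k-j},\qquad N_{k-1}<j\le N_k.$$

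This $k$th block has at least $X_k$ terms, so its gains sum to at least $24$. Their squares sum to at most $2^k(24X_{k-1})^2e^{48\cdot2^k}/X_k$. Choose $X_k$ so large that this is at most $2^{-k}$. Then (3.2) holds, $\sum\rho_j^2\le2$, and $N_{k-1}/N_k\to0$. For $j$ in the $k$th block,

$$X_{k-1}\le\frac{\rho_jX_k}{24},\qquad \sum_{j<l\le N_k}\rho_l\le\frac{\rho_jX_k}{24}. \tag{5.1}$$

Let $\tau$ be the first index with $u_\tau\ge X_k$. It falls in the $k$th block with probability tending to $1-e^{-1}$. Condition on $\tau=j$ in that block. The earlier $u_l$ are at most $X_{k-1}$, while the later $u_l$ and all the noise variables keep their laws. Since $|m_l+\varepsilon_l|\le3$, the calculation (4.2) gives $E\alpha_j^2\le18X_{k-1}^2$, and so $E|\alpha_j|\le5X_{k-1}$. By (5.1), the variable

$$R=|\alpha_j|+3\sum_{j<l\le N_k}\rho_lu_l$$

has mean at most $\frac{11}{24}\rho_jX_k$. Thus $R<\rho_jX_k$ with probability at least $1/2$. Independently, $\eta(j)=-1$ with probability $1/4$, and then $\alpha_{j+1}-\alpha_j\le-\rho_jX_k$.

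When both events occur, $\alpha_{N_k+1}\le R-\rho_jX_k<0$, and every pattern is misclassified. Hence the upper limit of the expectation in (3.4) is at least $(1-e^{-1})/2$.
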